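# Matching the Best Bounded-Depth Pruning of Value Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate dynamic programming for Markov decision processes with $n$ boolean state variables, rewards in $[0,1]$ and discount rate $\beta$. Boutilier and Dearden showed that value iteration on decision trees, pruned so that leaves carry ranges of width $\delta$, has value error at most about $2\beta\delta/(1-\beta)$ and policy loss at most about $4\beta\delta/(1-\beta)$. We reduce both bounds to $\beta\delta+\varepsilon$, where $\delta$ is now the best width that *any* sequence of prunings to depth $d$ can sustain. The value bound holds at all states. The loss bound holds for a stationary policy, from a start distribution given in advance. The algorithm is randomized, uses only a simulator, and is not told the trees. Its running time is $n^{O(d)}$ times a polynomial in the number of actions, $1/(1-\beta)$ and $1/\varepsilon$. Under the randomized exponential time hypothesis, an exponent linear in $d$ is necessary even for loss $\delta/(1-\beta)^{0.99}+1$. We also prove an unconditional lower bound on simulator calls, and show that the policy cannot in general be a small decision tree.

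## 1 Introduction

Markov decision processes (MDPs) are usually described in terms of state variables, and the number of states is exponential in the number of these variables. Structured dynamic programming avoids enumerating the states by storing value functions as decision trees [4]. Exact trees tend to grow quickly. The ASVI algorithm of Boutilier and Dearden [3] therefore prunes each tree, and labels every leaf with a range containing the values that were merged. The same idea was later applied to decision diagrams [17].

The guarantee for ASVI has two weaknesses. It multiplies the width of the ranges by the effective horizon $H=1/(1-\beta)$. It also refers only to the trees that the pruning heuristic happened to produce. A distinction that looks negligible at one stage may be essential later, so other pruning choices might have done much better.

Later work improves the dependence on $H$ when the approximation is given. Scherrer and Lesner [15] save a factor of $H$ by extracting a nonstationary policy from a given sequence of approximate value functions. For a given partition on whose cells the optimal value varies by $\sigma$, the classical loss bound is $O(H^2\sigma)$ [19]. Petrik and Subramanian [14] reduce this to $O(H\sigma)$ by pessimistic aggregation, an idea related to bounded-parameter MDPs [7]. Dong, Van Roy and Zhou [5] obtain a similar bound in reinforcement learning (RL).

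Less is known about finding the approximation. One can select from a supplied list of abstractions [11], but there can be $n^{\Omega(2^d)}$ trees of depth $d$, and ASVI may use a different tree at each stage. The closest computational result is due to Golowich, Moitra and Rohatgi [8]. They learn a near-optimal finite-horizon policy in time $n^{O(d)}$, provided that the rewards and dynamics factor exactly through an unknown tree of depth $d$.

In this paper we address both weaknesses together, with no such assumption on the dynamics. Our algorithm competes with every execution of ASVI whose pruned trees have depth at most $d$. If some execution can keep its ranges within width $\delta$, we obtain, with high probability, value error $\beta\delta+\varepsilon$ at all states and policy loss $\beta\delta+\varepsilon$ from a given start distribution. We do not search for that execution. Instead we keep one number for every region that could be a leaf, and lower the number when simulation shows that it is too high.

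In Section 2 we fix notation, and in Section 3 we review ASVI and define our benchmark. Section 4 constructs one function that dominates the lower bounds of all executions of depth $d$. Section 5 presents the algorithm and the main result, Prop. 2, followed by extensions to deep trees in noisy networks and to RL. Section 6 proves lower bounds on the cost, the leading constant and the size of tree policies. We conclude with the questions that remain open.

## 2 MDPs and Simulators

We consider an MDP with states $S=\{0,1\}^n$, a finite action set $A$, reward function $R:S\to[0,1]$ and discount rate $0\le\beta<1$. We write $H=1/(1-\beta)$, so that $1+\beta H=H$. The backup operators are

$$(T_aV)(s)=R(s)+\beta\sum_{s'}\Pr(s,a,s')V(s'),\qquad TV=\max_aT_aV,$$

and $(T_\pi V)(s)=(T_{\pi(s)}V)(s)$ for a stationary policy $\pi$. These operators are monotone, and adding a constant $c$ to $V$ adds $\beta c$ to the result. They are therefore $\beta$-contractions in the supremum norm $\|\cdot\|$.

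The fixed points of $T$ and $T_\pi$ are the optimal value function $V^*$ and the policy value $V_\pi$. For a distribution $\mu$ on $S$, we write $V(\mu)$ for the expectation of $V$. The *loss* of $\pi$ from $\mu$ is $V^*(\mu)-V_\pi(\mu)$. Value iteration sets $V^{-1}=0$ and $V^i=TV^{i-1}$, and satisfies $0\le V^*-V^i\le\beta^{i+1}H$.

A *simulator* takes a state $s$, an action $a$ and a seed $\omega$, and returns $R(s)$ and a state $\mathit{next}(s,a,\omega)$. When the seed is random, this state has distribution $\Pr(s,a,\cdot)$. The dynamic Bayesian networks of [3], in which rewards and conditional probability tables (CPTs) are decision trees, provide a simulator directly. In our upper bounds, a simulator call, a sample from $\mu$ and an arithmetic operation each count as one step.

## 3 Pruned Value Trees and their Error Bounds

A *ranged value tree* is a decision tree with an interval at each leaf. We assume no variable is tested twice on a path. The endpoints of the intervals define a lower function $L$ and an upper function $U$, and the *span* of the tree is $\|U-L\|$. At each stage ASVI backs up both functions, and then replaces the result by a smaller tree whose ranges enclose it.

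We accordingly define a *run* to be any sequence of ranged trees $(L_i,U_i)$, $i\ge0$, such that

$$L_i\le TL_{i-1},\qquad U_i\ge TU_{i-1},\qquad L_{-1}=U_{-1}=0. \tag{1}$$

This covers every sound pruning rule and every reordering of variables, including choices made with full knowledge of $V^*$. A run has *depth $d$* if all its trees have depth at most $d$. The unpruned backups may be arbitrarily large. By monotonicity $L_i\le V^i\le U_i$, and so

$$L_i\le V^*\le U_i+\beta^{i+1}H. \tag{2}$$

ASVI stops when the ranges of consecutive trees are within $\varepsilon_0$ of each other at every state. For final span $\delta$, the main result of [3] (their Prop. 3) bounds the value error and the policy loss, in supremum norm, by

$$\beta H(2\delta+\varepsilon_0)\qquad\text{and}\qquad 2\beta H(2\delta+\varepsilon_0). \tag{3}$$

Our benchmark is the best accuracy that (2) can certify at depth $d$:

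$$\delta_d=\inf\big\{\|U_i-L_i\|+\beta^{i+1}H\big\},$$

where the infimum ranges over all runs of depth $d$ and all $i\ge0$. In particular, if some pruning rule maintains depth $d$ and span $\delta$ indefinitely, then $\delta_d\le\delta$. If it does so for $H\ln(H/\varepsilon)$ stages, then $\delta_d\le\delta+\varepsilon$.

Definition (1) allows ranges that are wider than necessary. This does not affect $\delta_d$, since by monotonicity the tightest ranges on the same trees lie inside them.

## 4 Overlapping Regions

Fix $d\le n$. A *region* is a set of states obtained by fixing at most $d$ variables. Every leaf of a tree of depth $d$ is a region, and the number of regions is only

$$N=\sum_{j\le d}2^j\binom nj\le(2n+1)^d.$$

A *table* $q$ assigns a number in $[0,H]$ to each region. It represents the function

$$F_q(s)=\max_{C\ni s}q(C).$$

This is a max-plus representation in the sense of [1]. Consider the map that sends $q$ to the table $C\mapsto\min_{s\in C}(TF_q)(s)$. Maxima and minima are nonexpansive, so this map is a $\beta$-contraction on tables. Let $q^*$ be its fixed point and put $L^*=F_{q^*}$. Thus

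$$q^*(C)=\min_{s\in C}(TL^*)(s). \tag{4}$$

**Prop. 1** *The function $L^*$ has the following properties.*

*(a) $0\le L^*\le TL^*\le V^*$.*

*(b) $L_i\le L^*$ for every tree of every run of depth $d$. Hence $\|V^*-L^*\|\le\delta_d$.*

*(c) If $V^*$ varies by at most $\sigma$ on each leaf of some tree of depth $d$, then $\|V^*-L^*\|\le H\sigma$.*

**Proof.** (a) By (4), $q^*(C)\le(TL^*)(s)$ whenever $s\in C$. So $L^*\le TL^*$, and the iterates of $T$ starting at $L^*$ increase to $V^*$.

(b) We have $L_{-1}=0\le L^*$. Suppose $L_{i-1}\le L^*$, and let $C$ be the leaf of tree $i$ containing $s$. Since $L_i$ is constant on $C$,

$$L_i(s)\le\min_CTL_{i-1}\le\min_CTL^*=q^*(C)\le L^*(s).$$

The norm bound now follows from (a) and (2).

(c) Let $e=\|V^*-L^*\|$, and let $C$ be the leaf containing $s$. Then

$$L^*(s)\ge\min_CTL^*\ge\min_CV^*-\beta e\ge V^*(s)-\sigma-\beta e.$$

Hence $e\le\sigma+\beta e$. ∎

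A policy $\pi$ that is greedy for $L^*$ satisfies $T_\pi L^*\ge L^*$, and therefore $V_\pi\ge TL^*\ge V^*-\beta\delta_d$. The difficulty is computational: each minimum in (4) ranges over exponentially many states. Sampling the region uniformly does not suffice, because a policy may spend all its time in a tiny part of it.

## 5 Policy Construction with Overlapping Regions

### 5.1 The ORVI Algorithm and its Properties

We approach $q^*$ from above, checking (4) at two kinds of states. The first kind are those visited by the current policy. They ensure that the policy earns what the table promises. The second kind form a fixed set that meets every nonempty intersection of two regions. They keep the table below the upper function of every run.

The resulting algorithm, *overlapping-region value iteration* (ORVI), appears in Figure 1. Several of its ingredients are familiar. Lowering optimistic values along trajectories is the principle of real-time dynamic programming [2] and delayed Q-learning [18]. OLIVE [10] uses on-policy Bellman errors to compete with the best valid function in a class. Keeping all short candidate formulas until they are refuted goes back to Valiant [20], and is used to infer program invariants in [6]. Fixing simulator seeds follows [12], and the fixed set is the standard random construction of a universal set.

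Given an accuracy $\varepsilon\in(0,1)$ and a failure probability $\kappa\in(0,1)$, put

$$\eta=\frac{\varepsilon}{8H^2},\qquad J=\Big\lceil\frac{NH}\eta\Big\rceil+1,\qquad \tau=\Big\lceil H\ln\frac H\eta\Big\rceil,$$

$$m_0=\Big\lceil4^d\ln\frac{3N^2}\kappa\Big\rceil,\qquad m_1=\Big\lceil\frac{H^2}{2\eta^2}\ln\frac{6\cdot2^n|A|J}\kappa\Big\rceil,\qquad m_2=\Big\lceil\frac H\eta\ln\frac{3J}\kappa\Big\rceil.$$

> 1. Set $q(C)=H$ for every region $C$. Let $X$ consist of $m_0$ independent uniformly random states.
> 2. Repeat the following round, writing $F=F_q$.
>
>    (a) Draw fresh seeds $\omega_1,\dots,\omega_{m_1}$. Define the following functions, to be evaluated only where needed:
>    $$\widehat Q(s,a)=R(s)+\frac\beta{m_1}\sum_{r=1}^{m_1}F(\mathit{next}(s,a,\omega_r)),\qquad \widehat V(s)=\max_a\widehat Q(s,a).$$
>    Let $\pi(s)$ be the first maximizing action. Call $s$ a *witness* if $F(s)>\widehat V(s)+2\eta$.
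>
>    (b) Using fresh randomness, sample $m_2$ trajectories $s_0,\dots,s_{\tau-1}$ of $\pi$, with $s_0\sim\mu$.
>
>    (c) If neither $X$ nor any trajectory contains a witness, return $\widehat V$ and $\pi$.
>
>    (d) Otherwise take one such witness $s$ and a region $C\ni s$ with $q(C)=F(s)$. Set $q(C)=\widehat V(s)+\eta$.

Figure 1: The ORVI Algorithm

The output is stored as the final table together with the final seeds. In particular, $\pi$ is stationary and deterministic. We can now state the main result.

**Prop. 2** *Let an MDP as in Section 2 be given by a simulator, and let $\mu$ be a start distribution that can be sampled. ORVI makes at most $4^dNP$ simulator calls and takes time at most $4^dN^2P$, where $P$ is a fixed polynomial in $n$, $|A|$, $H$, $1/\varepsilon$ and $\log(1/\kappa)$. Its outputs can be evaluated at any state in time $NP$. With probability at least $1-\kappa$,*

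$$\|V^*-\widehat V\|\le\beta\delta_d+\varepsilon, \tag{5}$$

$$V_\pi(\mu)\ \ge\ (TL^*)(\mu)-\varepsilon\ \ge\ V^*(\mu)-\beta\delta_d-\varepsilon, \tag{6}$$

$$\|V^*-V_\pi\|\le2\beta H\delta_d+\varepsilon. \tag{7}$$

**Proof.** *Cost.* Each update lowers an entry by more than $\eta$ and leaves it nonnegative. So there are at most $J$ rounds. A round examines at most $m_0+m_2\tau$ states. Each requires $O(|A|m_1)$ simulator calls and evaluations of $F$, and an evaluation takes time $O(nN)$. Since $\log N=O(n)$, the cost bounds follow.

*Sampling errors.* Each of the following events fails with probability at most $\kappa/3$.

- (E1) The set $X$ meets every nonempty intersection of two regions.
- (E2) In every round, $|\widehat Q(s,a)-(T_aF)(s)|\le\eta$ for all $s$ and $a$.
- (E3) The algorithm does not stop in a round in which a random trajectory contains a witness with probability greater than $\eta/H$.

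For (E1), there are at most $N^2$ intersections, and each nonempty one contains at least a fraction $4^{-d}$ of the states. For (E2), the function $F$ is fixed before the seeds of the round are drawn. Hoeffding's inequality gives failure probability $2\exp(-2m_1\eta^2/H^2)$ for each round, state and action, and we take a union bound. For (E3), the chance of stopping in such a round is at most $(1-\eta/H)^{m_2}\le\kappa/(3J)$. We assume from now on that all three events hold.

*The table stays above $q^*$.* This is true initially. If $q\ge q^*$, then $F\ge L^*$, and a new entry satisfies

$$\widehat V(s)+\eta\ge(TF)(s)\ge(TL^*)(s)\ge q^*(C).$$

Hence $F\ge L^*$ in every round. The rest of the proof concerns the final round.

*Proof of (6).* By (E2),

$$T_\pi F\ge\widehat V-\eta\ge TF-2\eta. \tag{8}$$

Let $g=\max(F-T_\pi F,0)$. Then $g\le H$ everywhere, and $g\le3\eta$ at any state that is not a witness. Telescoping along an infinite trajectory of $\pi$ from $\mu$ gives

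$$V_\pi(\mu)=(T_\pi F)(\mu)-\sum_{t\ge1}\beta^t\,\mathbb E\big[(F-T_\pi F)(s_t)\big]\ \ge\ (T_\pi F)(\mu)-\mathbb E\sum_{t\ge0}\beta^tg(s_t).$$

The first $\tau$ terms of the last sum total at most $3H\eta$ if none of $s_0,\dots,s_{\tau-1}$ is a witness. Otherwise they total at most $H^2$, and by (E3) this case has probability at most $\eta/H$. The remaining terms total at most $\beta^\tau H^2\le H\eta$. The expectation is therefore at most $5H\eta$. Using (8) and $F\ge L^*$,

$$V_\pi(\mu)\ge(TL^*)(\mu)-7H\eta\ge(TL^*)(\mu)-\varepsilon.$$

Prop. 1(b) gives $TL^*\ge V^*-\beta\delta_d$, which completes (6).

*Proof of (5).* Fix any run of depth $d$, and put $e_i=\beta^{i+1}H+3H\eta$. We show by induction that $F\le U_i+e_i$. This holds for $i=-1$ because $F\le H$.

For the inductive step, fix $s$. Let $C\ni s$ be a region with $q(C)=F(s)$, and let $D$ be the leaf of tree $i$ containing $s$. By (E1) there is a state $x\in X\cap C\cap D$, and $x$ is not a witness. Therefore

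$$F(s)=q(C)\le F(x)\le(TF)(x)+3\eta\le(TU_{i-1})(x)+\beta e_{i-1}+3\eta\le U_i(x)+e_i.$$

Since $U_i(x)=U_i(s)$, the induction is complete.

We also have $F\ge L^*\ge L_i$. By (2), both $F$ and $V^*$ lie between $L_i$ and $U_i+e_i$. Taking the infimum over runs and stages,

$$\|F-V^*\|\le\delta_d+3H\eta. \tag{9}$$

Now (5) follows from $\|\widehat V-V^*\|\le\eta+\beta\|F-V^*\|$.

*Proof of (7).* This is the usual argument for greedy policies [16]. Write

$$V^*-V_\pi=(TV^*-TF)+(TF-T_\pi F)+(T_\pi F-T_\pi V^*)+(T_\pi V^*-T_\pi V_\pi).$$

By (8), $\|V^*-V_\pi\|\le H\big(2\beta\|F-V^*\|+2\eta\big)$. Substituting (9) gives (7). ∎

Suppose ASVI can sustain span $\delta$ at depth $d$. Then (5) improves the leading term of the value bound in (3) by a factor of $2H$. For the given start distribution, (6) improves that of the loss bound by a factor of $4H$. The supremum-norm bound (7) gains a factor of two. Moreover, all three bounds use the best run, whichever run ASVI would actually have produced.

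The guarantee (6) is also no worse than (3), up to $\varepsilon$, when ASVI stops early. Suppose it stops at stage $i$ of a run of depth $d$, and its last two trees have span at most $\delta$. Then $\|V^i-V^{i-1}\|\le2\delta+\varepsilon_0$, so $\|V^*-L_i\|\le\delta+\beta H(2\delta+\varepsilon_0)$. By (6) and Prop. 1(b), our loss from $\mu$ is at most $\beta$ times this quantity, plus $\varepsilon$.

Two further consequences are worth noting. First, under the hypothesis of Prop. 1(c), the loss from $\mu$ is at most $\beta H\sigma+\varepsilon$. This is the order obtained in [14] for a given partition, now attained for the best unknown tree of depth $d$.

Second, an agent can observe its initial state and run ORVI with $\mu$ concentrated there and $\kappa=\varepsilon/H$. Its expected loss is then at most $\beta\delta_d+2\varepsilon$ from *every* state. This agent retains a plan that depends on where it started, so it is not a single stationary policy.

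### 5.2 Deep Trees and Unknown Models

Pruning is often governed by the number of leaves rather than the depth. Section 6 shows that competing with all small trees is hard in general. It can be done in quasi-polynomial time when every variable is subject to a fixed amount of noise.

**Prop. 3** *Suppose the post-action variables are independent given the state and action, and all CPT entries lie in $[p,1-p]$ for some $p>0$. Given $M$, run ORVI with $d=\min\{n,\lceil p^{-1}\ln(MH^2/\varepsilon)\rceil\}$. With probability at least $1-\kappa$,*

$$V^*(\mu)-V_\pi(\mu)\le\beta\big(\|U_i-L_i\|+\beta^{i+1}H\big)+2\varepsilon$$

*for every stage $i$ of every run whose trees have at most $M$ leaves, whatever their depth.*

**Proof.** If $d=n$, this follows from Prop. 2. Otherwise, replace each $L_i$ by $\max(L_i,0)$. This preserves (1), since $R\ge0$, and does not increase any span. Now $0\le L_i\le H$.

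Let $L_i'$ be obtained from $L_i$ by setting it to zero on leaves deeper than $d$. Any transition enters these leaves with total probability at most $M(1-p)^d\le\varepsilon/H^2$. Hence $TL'_i\ge TL_i-\varepsilon/H$.

We claim that $L^*\ge L_i'-\varepsilon$ for all $i$, starting from $L'_{-1}=0$. If the claim holds at stage $i$, then

$$TL^*\ge TL_i'-\beta\varepsilon\ge TL_i-\varepsilon. \tag{10}$$

On a leaf of tree $i+1$ of depth at most $d$, equations (4), (10) and (1) give $L^*\ge L_{i+1}-\varepsilon$. On deeper leaves, $L^*\ge0=L'_{i+1}$. So the claim, and with it (10), holds at every stage. The result follows from (10), (2) and the first inequality of (6). ∎

The application of pruning to RL is suggested in [3]. Suppose now that we have no simulator, and can only run episodes from $\mu$, observing states and rewards. We can no longer compare actions at a state, so we attach actions to regions. Call a run *action-uniform* if each leaf of each tree $i$ has an action $a$ such that $L_i\le T_aL_{i-1}$ throughout that leaf.

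**Prop. 4** *There is an algorithm that uses only episodes from $\mu$, and has expected running time polynomial in $N$, $n$, $|A|$, $H$, $1/\varepsilon$ and $\log(1/\kappa)$. With probability at least $1-\kappa$, it returns a stationary policy $\pi$ with the following properties.*

*(a) $V_\pi(\mu)\ge L_i(\mu)-\varepsilon$ for every tree of every action-uniform run of depth $d$.*

*(b) If each function $T_aV^*$ varies by at most $\sigma$ on each leaf of some tree of depth $d$, which may depend on $a$, then the loss from $\mu$ is at most $H\sigma+\varepsilon$.*

**Proof.** Index tables by the $Z=N|A|$ pairs $\rho=(C,a)$, and let $F_q(s)=\max_{C\ni s,\,a}q(C,a)$. As in Section 4, there is a table $q^\circ$ with $q^\circ(C,a)=\min_CT_aL^\circ$, where $L^\circ=F_{q^\circ}$. The proof of Prop. 1(b), with the action of each leaf, gives $L^\circ\ge L_i$ in case (a). The proof of Prop. 1(c), with an action optimal at $s$, gives $L^\circ\ge V^*-H\sigma$ in case (b). It therefore suffices to achieve $V_\pi(\mu)\ge L^\circ(\mu)-\varepsilon$.

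For this proof, put $\eta=\varepsilon/(4H)$, $J=\lceil ZH/\eta\rceil+1$ and $m=\lceil H^2\ln(4ZJ/\kappa)/(2\eta^2)\rceil$. Start with $q\equiv H$. In each round, write $F=F_q$. Each state $s$ *selects* the first pair attaining $F(s)$, and $\pi(s)$ is the action of that pair.

A *sample* is obtained by running $\pi$ from $\mu$ to a random time $t$, with $\Pr(t)=(1-\beta)\beta^t$. We record the pair selected by $s_t$ and the target $R(s_t)+\beta F(s_{t+1})\in[0,H]$. Draw $m\lceil(HZ/\eta)\ln(2mZJ/\kappa)\rceil$ independent samples. For each pair $\rho$ selected at least $m$ times, let $y_\rho$ be the mean of its first $m$ targets. If some such pair has $q(\rho)>y_\rho+2\eta$, set $q(\rho)=y_\rho+\eta$ and begin a new round. Otherwise return $\pi$. There are at most $J$ rounds.

For a pair of positive probability, let $\bar y_\rho$ be the expected target given that $\rho$ is selected. In an infinite sequence of samples, the first $m$ targets for $\rho$ are independent with this mean. By Hoeffding's inequality, all computed means in all rounds satisfy $|y_\rho-\bar y_\rho|\le\eta$, except with probability $\kappa/2$.

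Call a pair *heavy* if it is selected with probability at least $\eta/(HZ)$. Divide the samples of a round into $m$ equal groups. Except with probability $\kappa/2$, every heavy pair occurs in every group of every round. Assume both events hold.

For $\rho=(C,a)$, the number $\bar y_\rho$ is an average of $T_aF$ over states of $C$. If $q\ge q^\circ$, then $y_\rho+\eta\ge\bar y_\rho\ge q^\circ(\rho)$. Thus $q\ge q^\circ$ throughout.

At termination, $q(\rho)-\bar y_\rho\le3\eta$ for heavy pairs. The other pairs have total probability at most $\eta/H$, and for them this difference is at most $H$. Telescoping gives

$$V_\pi(\mu)=F(\mu)-H\sum_\rho\Pr(\rho)\big(q(\rho)-\bar y_\rho\big)\ge L^\circ(\mu)-4H\eta.\qquad∎$$

Part (b) has the same $n^{O(d)}$ form of running time as [8], here in the discounted setting. It requires only that the optimal action values be approximately tree-structured, and assumes nothing else about the dynamics. Under its stronger assumption, the algorithm of [8] uses far fewer episodes.

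## 6 Limits on Further Improvement

### 6.1 The Cost of Reducing the Horizon Factor

One might hope to replace $n^{O(d)}$ in Prop. 2 by a polynomial in $n$ and $2^d$. We show that this fails even for a much weaker goal. Fix $\gamma\in(0,1]$. Given $d$ and a start state, call an algorithm *$\gamma$-good* if, with probability at least $2/3$, it produces a policy whose loss from that state is at most $H^{1-\gamma}\delta_d+1$. The policy may use memory and randomness.

Our examples share the following structure. Write $h_i=1+\beta+\dots+\beta^i$.

**Prop. 5** *Consider a deterministic MDP with rewards in $\{0,1\}$. Let $D$ be a set defined by fixing $d-1$ variables, let $z$ be another variable, and put $I=D\cap\{z=0\}$. Suppose that $R=1$ on $I$, that each state of $D$ has an action leading into $I$, and that every state has an action leading into $D$.*

*(a) There is a run of span 2 on a single tree with depth $d$ and $d+1$ leaves. In particular, $\delta_d\le2$.*

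*(b) Let $w$ be a positive integer, and let $H$ be a multiple of $2w$ with $H^\gamma\ge24w$. Any policy with loss at most $2H^{1-\gamma}+1$ from a state of $I$ receives $w$ consecutive unit rewards within its first $H/2$ steps, with probability at least $1/2$.*

**Proof.** (a) Let $U_i=h_i$. Let $L_i$ equal $h_i$ on $I$, $h_i-1$ on $D\setminus I$, and $h_i-2$ elsewhere. The tree tests the variables of $D$ in turn, and then $z$. Clearly $L_0\le R\le U_0$ and $TU_i\le U_{i+1}$. On the three sets, $TL_i$ is at least $1+\beta h_i$, $\beta h_i$ and $\beta(h_i-1)$, respectively. Since $h_{i+1}=1+\beta h_i$, we get $TL_i\ge L_{i+1}$.

(b) We have $V^*=H$ on $I$, so the loss is the expectation of $\sum_t\beta^t(1-R(s_t))$. For $t<H/2$ we have $\beta^t\ge1-t/H\ge1/2$. If the first $H/2$ steps contain no $w$ consecutive unit rewards, then they contain at least $H/(2w)$ zero rewards, and the sum is at least $H/(4w)$. The loss is at most $3H^{1-\gamma}\le H/(8w)$. Markov's inequality completes the proof. ∎

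The first lower bound needs no complexity assumption.

**Prop. 6** *Let $n>d\ge2$. There are MDPs with $n$ variables, $n$ actions and $H=O(n^{1/\gamma})$ on which any $\gamma$-good algorithm with only simulator access needs, in the worst case, at least $\frac13\binom{n-1}{d-1}-H/2$ calls. The count includes calls made by the policy during its first $H/2$ steps.*

**Proof.** A state is a pair $(Y,z)$, where $Y\subseteq\{1,\dots,n-1\}$ and $z$ is a bit. Initially $Y$ is full and $z=0$. The action *reset* makes $Y$ full and sets $z=1$. For each $j\le n-1$, the action $a_j$ behaves as follows.

- If $|Y|<d$, it leaves $Y$ unchanged and sets $z=0$.
- If $|Y|\ge d$ and $j\in Y$, it removes $j$ and sets $z=0$.
- Otherwise it acts as *reset*.

There is a hidden set $W$ of size $d-1$. The reward is 1 if $z=0$ and either $|Y|\ge d$ or $Y=W$. It is 0 otherwise.

Prop. 5 applies with $D=\{(Y,z):W\subseteq Y\}$. Take $w=n$ and the smallest admissible $H$. Any $n$ consecutive states with unit reward must include $(W,0)$, since otherwise $Y$ would lose $n-1$ elements and remain nonempty. So a $\gamma$-good algorithm visits $(W,0)$ within $H/2$ steps with probability at least $1/3$.

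Suppose it makes at most $Q$ calls. Until $(W,0)$ is queried or visited, its execution coincides with that on the MDP having no hidden set. That execution, cut off after $Q$ calls, touches at most $Q+H/2$ states and is independent of $W$. Choosing $W$ uniformly gives $(Q+H/2)/\binom{n-1}{d-1}\ge1/3$. ∎

For fixed $d>1+1/\gamma$, this bound is $\Omega(n^{d-1})$. ORVI makes $n^{d+O(1/\gamma)}$ calls on the same problems. Its exponent is thus optimal up to an additive term independent of $d$.

Seeing the whole network does not remove the difficulty. The *randomized exponential time hypothesis* (cf. [9]) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$. We use the standard device of listing the assignments to blocks of variables, as in [13].

**Prop. 7** *Consider deterministic dynamic Bayesian networks of description length $\Lambda$, with tree-structured CPTs and rewards and no arcs between post-action variables. Fix $\gamma\in(0,1]$. Time bounds below apply both to planning and to each action choice, and algorithms must succeed with probability $2/3$.*

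*(a) Under the randomized exponential time hypothesis, no $\gamma$-good algorithm runs in time $f(d)(\Lambda H)^{o(d)}$, for any function $f$.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm polynomial in $\Lambda$, $H$ and $M$ achieves loss $H^{1-\gamma}\delta+1$ whenever there is a run of span at most $\delta$ whose trees have at most $M$ leaves.*

*(c) Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm polynomial in $\Lambda$ and $H$ achieves loss $(1-\gamma)\delta_0+1$.*

**Proof.** Take a 3-CNF formula on $\nu$ variables, and split the variables into $k=d-1\le\nu$ blocks of size at most $\lceil\nu/k\rceil$. Let $m$ be the least power of two that is at least $k$ and at least the number of clauses.

The state contains a flag $z$, a binary counter modulo $m$, and one bit for each assignment to each block. An assignment is *alive* if its bit is 1. Associate a clause and a block with each counter value, so that all clauses and all blocks occur. Every action increments the counter. In addition:

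- Action $a_j$, for $j\le k$, sets $z=0$. It kills each assignment to block $j$ that makes no literal of the current clause true.
- Action *reset* sets $z=1$ and revives all assignments.

The reward is 1 if $z=0$ and the current block has a live assignment, and is 0 otherwise. Initially $z=0$, the counter is zero, and all assignments are alive.

Each CPT reads the counter and at most one other bit. The reward tree reads $z$ and the counter, and then scans one block until it finds a live assignment. Hence $\Lambda\le2^{\nu/k}\,\mathrm{poly}(\nu)$.

We claim that $w=2m$ consecutive unit rewards reveal a satisfying assignment. No reset occurs between these states, so the live sets only shrink. The first $m$ actions process every clause. The last $m$ rewards show that every block still had a live assignment after those actions. Choose one such assignment from each block. Each clause is then satisfied by the block that was chosen when it was processed.

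Suppose the formula is satisfiable, and fix a satisfying assignment. Let $D$ be the set of states in which its $k$ restrictions to the blocks are alive. From $D$, we reach $I$ by choosing a block whose restriction satisfies the current clause. From any state, *reset* leads into $D$. Thus Prop. 5 applies, with $H=\mathrm{poly}(\nu)$. Running a $\gamma$-good algorithm and executing its policy for $H/2$ steps finds a satisfying assignment with probability at least $1/3$.

For (a), this takes time $2^{o(d)\nu/(d-1)}\,\mathrm{poly}(\nu)$ for each fixed $d$. A sufficiently large $d$ contradicts the hypothesis.

For (b), take $k=\nu$. The network then has polynomial size, and the run of Prop. 5 has $\nu+2$ leaves.

For (c), take $k=\nu$, delete *reset*, and let every action set $z$ to $1-R(s)$. A zero reward is now permanent. If the formula is satisfiable, the optimal initial value is still $H$. The run $L_i=0$, $U_i=h_i$ shows that $\delta_0\le H$, so the assumed policy has value at least $\gamma H-1$. A trajectory whose first $w$ rewards are not all 1 earns less than $w$. Taking $H=\lceil2(w+1)/\gamma\rceil$, the first $w$ rewards are therefore all 1 with probability at least $\gamma/2$. This again reveals a satisfying assignment. ∎

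Part (c) shows that the coefficient $\beta$ in (6) cannot be replaced by a constant below one at comparable cost, already for $d=0$.

### 6.2 The Size of Tree Policies

ASVI returns its policy as a decision tree, whereas ORVI does not. The change is necessary, regardless of computation time.

**Prop. 8** *Let $K\ge1$ be an integer and let $H\ge2(K+2)$. There is a deterministic network with $2K+3$ variables and $\delta_3\le2$, and a start distribution from which every deterministic stationary tree policy with at most $2^{K-1}$ leaves has loss at least $H/(4(K+2))$.*

**Proof.** The variables are a flag $z$ and pairs $(u_j,v_j)$, indexed modulo $K+1$. The reward is $1-z$. Pair $j$ is *marked* if $u_j\ne v_j$. No action changes $u$.

Action $a_j$ sets $z=0$ if pair $j$ is marked, and $z=1$ otherwise. In both cases it rewrites $v$ so that only pair $j-1$ is marked. The action *reset* sets $z=1$ and marks all pairs.

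Put $U_i=h_i$ and $L_i=h_i-z-\mathbf 1[\text{pair }i\text{ is unmarked}]$. These trees have depth 3 and span 2. They satisfy $L_0\le R\le U_0$ and $TU_i\le U_{i+1}$. If pair $i+1$ is marked, action $a_{i+1}$ shows that $TL_i\ge h_{i+1}-z$. Otherwise *reset* shows that $TL_i\ge h_{i+1}-z-\beta$. So the trees form a run, and $\delta_3\le2$.

For a given $u$, let $y_j$ be the state with $z=0$ in which only pair $j$ is marked. At $y_j$, only $a_j$ keeps $z=0$, and it leads to $y_{j-1}$. In particular $V^*(y_j)=H$. The start state is $y_0$, with $u$ uniformly random.

Fix a tree policy with at most $2^{K-1}$ leaves, and consider the path followed by the state with $v=u$ and $z=0$. A leaf whose path tests variables from at least $K$ pairs is reached with probability at most $2^{-K}$. So, for at least half the choices of $u$, the path leaves two pairs $j\ne j'$ untested. The policy then takes the same action at $y_j$ and $y_{j'}$, and is wrong at one of them.

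For such a $u$, no $K+2$ consecutive states after time zero all have $z=0$. Otherwise the first $K+1$ of them would pass through every $y_j$, with the correct action taken at each. The loss for this $u$ is therefore at least

$$\frac{\beta^{K+2}}{1-\beta^{K+2}}\ge\frac{H}{2(K+2)},$$

where we used $\beta^{K+2}\ge1-(K+2)/H\ge1/2$. Averaging over $u$ proves the claim. ∎

On these networks ORVI runs in polynomial time and has loss at most $2+\varepsilon$. Taking $K$ to be a small constant multiple of $H$, a tree policy with the same loss needs $2^{\Omega(H)}$ leaves.

## 7 Concluding Remarks

We have shown that one can compete with all bounded-depth prunings of value trees without choosing among them. The value error, and the loss from a given start distribution, are bounded by the best sustainable span with no horizon factor. The span itself may still grow with the horizon, since ranges accumulate from stage to stage.

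Two questions remain. Prop. 1 provides a single stationary policy with loss at most $\beta\delta_d$ at all states, but we do not know how to construct such a policy at the cost of Prop. 2. Our all-state guarantee of this strength uses a plan that depends on the initial state. In addition, the number of simulator calls has essentially the right exponent, but the running time is quadratic in the number of regions. It would be interesting to know whether it can be made nearly linear.
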